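# THE NUMBER OF GENERALIZED MOMENT CONDITIONS NEEDED FOR BAYESIAN ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

We ask how many generalized moment conditions, elicited before the data are seen, are needed to make the posterior expectation of a bounded function insensitive to the prior. For an arbitrary dominated model we determine the least minimax regret attainable with $m$ conditions in terms of the information density between parameter and data. The formula holds up to a small additive error and a change of $m$ by a factor depending on that error and on a bracketing entropy. If the information density concentrates at a large value $I$ and the entropy is $e^{o(I)}$, there is a sharp threshold at $\log m=I$. Below it, whatever the conditions, the regret is asymptotically the largest possible, and the posterior range of any event which the data leave uncertain is essentially $[0,1]$. Above it, upper bounds on marginal probabilities at random points, with one further condition, make the regret vanish. The posterior range can require exponentially more conditions than the regret.

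*AMS subject classification.* Primary 62F15; secondary 62F35, 62B10.

*Key words.* Bayesian robustness, generalized moment conditions, prior elicitation, mutual information, Γ-minimax regret.

**1. Introduction.** A robust Bayesian analysis replaces a single prior by the class of all priors which agree with the assessments actually made (see Berger, 1994). Assessments of moments, quantiles and marginal probabilities of data all have the form $\int H\,d\pi\le\alpha$. Betrò *et al.* (1994) reduced the search for extreme posterior expectations under $m$ such conditions to a finite dimensional problem, and Betrò and Guglielmi (1996) gave an algorithm which encloses the extremes between guaranteed bounds. With a few conditions on marginal probabilities, their examples show robustness for some data and not for others.

An algorithm can reveal a lack of robustness, but the remedy is further elicitation. It is therefore important to know how large $m$ must be when the conditions are chosen in the best possible way. The closest results known to us are those of Owhadi *et al.* (2015). They show that, over sufficiently rich model spaces, a fixed number of conditions leaves the posterior range vacuous once the data are observed precisely enough. Owhadi and Scovel (2016) quantify this for ordinary moments. These results do not identify the number of conditions at which robustness becomes possible.

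We show that, for the minimax regret, this number is governed by the information provided by the experiment in the sense of Lindley (1956). Theorem 1 gives matching bounds, up to an entropy factor in $m$, for every dominated model and every bounded quantity of interest. Theorem 2 gives a lower bound for the posterior range, with no regularity assumptions. In normal models with many parameters, under a growth condition, we obtain the exact limiting regret across the threshold. For a normal mean of fixed dimension $d$, sample size $n$ and a bounded continuous prior density, we find that $n^{d/2}$ is the exact order needed to control the range of the probability of a credible ball.

The lower bounds rest on the fact that $m$ conditions cannot separate a prior from a random sample of it of size much larger than $m$. We combine this with the random coding argument of Shannon (1957). Random samples with prescribed moments are studied by Hayakawa *et al.* (2023), and the comparison of quantiles in Lemma 1 is related to the "mean cross" lemma of Zhu *et al.* (2022). The upper bounds use random linear constraints on a convex hull, as in Carl and Pajor (1988). They also use the truncation of likelihood ratios familiar from channel resolvability (Wyner, 1975; Han and Verdú, 1993) and importance sampling (Chatterjee and Diaconis, 2018).

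Section 2 states the problem and the main results. The lower bounds are proved in Section 3 and the upper bound in Section 4. In Section 5 we show that the threshold can be reached by asking about marginal probabilities. Section 6 contains two examples.

**2. The problem.** Let $\Theta$ be a measurable space, and let $X$ have a finite, jointly measurable density $l_x(\theta)$ with respect to a $\sigma$-finite measure $\lambda$. For a prior $\pi$, denote by $f_\pi(x)=\int l_x\,d\pi$ the marginal density and by $P_\pi$, $E_\pi$ the joint law of $(\theta,X)$ and its expectation. Given a measurable function $g(\theta,x)$ with values in $[0,1]$, the posterior functional of interest is
$$F_x(\pi)=\frac{1}{f_\pi(x)}\int g(\theta,x)\,l_x(\theta)\,\pi(d\theta).$$
Since $g$ may depend on $x$, it can be the indicator of a credible region. Mixture classes are covered too, by taking the mixing variable as the parameter and the posterior expectation given that variable as $g$.

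Let $\pi_0$ be the prior which an unlimited elicitation would reveal. We write $f_0,P_0,E_0$ for the corresponding objects. After $m\ge1$ assessments it is only known that $\pi_0$ belongs to a class
$$\Gamma=\Big\{\pi:\int H_k\,d\pi\le\alpha_k,\ k=1,\dots,m\Big\},\tag{1}$$
where the real functions $H_k$ are required to be integrable. They may depend on the model, on $g$ and on $\pi_0$, but not on the observed $x$.

For an estimator $t(x)\in[0,1]$ let $r(\pi,t)=E_\pi(g-t(X))^2$ and $r(\pi)=\inf_t r(\pi,t)$. The $\Gamma$-minimax regret (see Berger, 1985) is
$$R(\Gamma)=\inf_t\sup_{\pi\in\Gamma}\,[r(\pi,t)-r(\pi)]=\inf_t\sup_{\pi\in\Gamma}E_\pi\big(F_X(\pi)-t(X)\big)^2 .$$
Let $R_m$ be the infimum of $R(\Gamma)$ over all classes (1) which contain $\pi_0$. Put $v=r(\pi_0)$ and $t_0(x)=F_x(\pi_0)$, with $t_0=0$ where this is undefined. The single condition $r(\pi,t_0)\le v$ shows that $R_m\le v$.

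The information density is
$$\iota(\theta,x)=\log\frac{l_x(\theta)}{f_0(x)},$$
and $E_0\iota$ is the mutual information between $\theta$ and $X$. For $\Lambda\ge0$ define
$$r_\Lambda=\inf_tE_0\big[(g-t(X))^2\min(1,\Lambda e^{-\iota})\big],\qquad \Psi(\Lambda)=v-r_\Lambda .\tag{2}$$
Thus $\Psi(\Lambda)$ is the reduction in Bayes risk offered by an oracle who discloses $\theta$ with probability $(1-\Lambda e^{-\iota})_+$. The infimum in (2) is attained by a weighted posterior mean. For every $\epsilon>0$,
$$r_\Lambda\le\Lambda,\qquad r_\Lambda\le P_0\big(\iota\le\log(\Lambda/\epsilon)\big)+\epsilon,\qquad \Psi(\Lambda)\le P_0(\iota>\log\Lambda).\tag{3}$$

We also need a measure of the size of the model. Let $Z=(X,Y)$, where $Y$ is binary and equals 1 with probability $g(\theta,X)$. Its density is
$$p_\theta(x,1)=g(\theta,x)\,l_x(\theta),\qquad p_\theta(x,0)=(1-g(\theta,x))\,l_x(\theta),$$
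and we denote the marginal densities by $p_\pi$ and $p_0$. Consider a measurable partition $\Theta_1,\dots,\Theta_M$ of $\Theta$ and measurable functions $\underline p_s$ with $0\le\underline p_s\le p_\theta$ for all $\theta\in\Theta_s$. Let $s(\theta)$ be the index of the cell containing $\theta$. We call this an *$\epsilon$-bracketing* if
$$D(\theta)=1-\int\underline p_{s(\theta)}(z)\,dz\qquad\text{satisfies}\qquad\int D\,d\pi_0\le\epsilon .$$
Let $h(\epsilon)=\log(2M)$ for the least possible $M$, and $h(\epsilon)=\infty$ if no $\epsilon$-bracketing exists. Throughout, $C$ denotes an absolute constant which may change from line to line.

THEOREM 1. *For every $m\ge1$ and $0<\epsilon<1$,*
$$\Psi\Big(\frac{m}{\epsilon^{3}}\Big)-C\epsilon\ \le\ R_m\ \le\ \Psi\Big(\frac{\epsilon^{2}m}{h(\epsilon)}\Big)+C\epsilon .\tag{4}$$

In the regret, each prior is judged on average over the data. The posterior range instead allows the prior to be chosen after $x$ is seen. Call a pair of measurable functions $0\le a\le b\le1$ an *enclosure* for $\Gamma$ if $a(x)\le F_x(\pi)\le b(x)$ whenever $\pi\in\Gamma$ and $0<f_\pi(x)<\infty$. Any algorithm with guaranteed bounds produces an enclosure.

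THEOREM 2. *Let $(a,b)$ be an enclosure for a class (1) containing $\pi_0$. Let $(\theta,X)$ have any joint law $P$ with marginals $\pi_0$ and $f_0$. Then, for $0<\epsilon<1$,*
$$E\,\mathrm{dist}\big(g(\theta,X),[a(X),b(X)]\big)\le P\Big(\iota(\theta,X)\le\log\frac m{\epsilon^3}\Big)+C\epsilon .\tag{5}$$

If $P=P_0$ and $g$ is an indicator, the left side of (5) equals
$$E_0\big[t_0(X)(1-b(X))+(1-t_0(X))\,a(X)\big].\tag{6}$$
When (6) is small, the enclosure is nearly $[0,1]$ for most data at which $t_0$ is not close to 0 or 1.

Consider now a sequence of problems, with the index omitted, and assume:

C1: there are constants $I\to\infty$ such that $\iota/I\to1$ in $P_0$-probability;

C2: $\log h(\epsilon)=o(I)$ for every $\epsilon>0$.

COROLLARY. *Let $c>0$. Under C1, if $\log m\le(1-c)I$ then $R_m-v\to0$; if moreover $g$ is an indicator, (6) tends to 0 for every choice of classes and enclosures. Under C1 and C2, if $\log m\ge(1+c)I$ then $R_m\to0$.*

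This follows from (3), (4) and (5) by passing to the limit with $\epsilon$ fixed and then letting $\epsilon\to0$.

**3. Priors close to a random sample.** Fix a class (1) containing $\pi_0$, and write $H=(H_1,\dots,H_m)$.

LEMMA 1. *Let $\theta_1,\dots,\theta_N$ be independent with law $\pi_0$. There are measurable functions $\Delta\in[0,1]$ and $w_1,\dots,w_N\in[0,1/N]$ of the sample, with $\sum w_j=1-\Delta$ and $E\Delta\le C\sqrt{m/N}$, which have the following property. For every sample there is a measure $0\le\beta\le\pi_0$ of mass $\Delta$ such that*
$$\pi=\sum_{j=1}^Nw_j\delta_{\theta_j}+\beta\qquad\text{satisfies}\qquad\int H\,d\pi=\int H\,d\pi_0 .\tag{7}$$

PROOF. Let $\hat\pi$ be the empirical measure, and put
$$\Delta=\sup_{y\in\mathbb R^m,\ u\in\mathbb R}\big|\hat\pi(y\cdot H\le u)-\pi_0(y\cdot H\le u)\big| .$$
Half-spaces of $\mathbb R^m$ have Vapnik–Chervonenkis dimension $m+1$. For a class of sets of dimension $V$, the expected uniform deviation of the empirical measure is at most $C\sqrt{V/N}$ (Vershynin, 2018, Theorem 8.3.23). Hence $E\Delta\le C\sqrt{m/N}$.

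Fix the sample. Let $\mathcal K$ be the set of vectors $\sum w_jH(\theta_j)+\int H\,d\beta$, where $0\le w_j\le1/N$, $\sum w_j=1-\Delta$, $0\le\beta\le\pi_0$ and $\beta(\Theta)=\Delta$. This set is convex. It is also compact, because $H$ is $\pi_0$-integrable and the densities $d\beta/d\pi_0$ form a weak\* compact subset of $L^\infty(\pi_0)$.

For $y\in\mathbb R^m$, let $G$ and $\hat G$ be the distribution functions of $y\cdot H$ under $\pi_0$ and $\hat\pi$. Since $\hat G\le G+\Delta$, their quantile functions satisfy $\hat G^{-1}(u)\ge G^{-1}(u-\Delta)$ for $u>\Delta$. Placing both masses on the largest values of $y\cdot H$, we obtain
$$\max_{z\in\mathcal K}y\cdot z=\int_\Delta^1\hat G^{-1}(u)\,du+\int_{1-\Delta}^1G^{-1}(u)\,du\ \ge\ \int_0^1G^{-1}(u)\,du=y\cdot\int H\,d\pi_0 .$$
So no hyperplane strictly separates $\int H\,d\pi_0$ from $\mathcal K$, and (7) has a solution.

Finally, the admissible vectors $w$ form a compact convex set, whose graph as a function of $(H(\theta_1),\dots,H(\theta_N),\Delta)$ is closed. Its element of least norm is therefore a measurable choice. ∎

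The prior (7) belongs to $\Gamma$, and its total variation distance from $\hat\pi$ is at most $\Delta$. It reproduces the $m$ integrals exactly. Hence the lower bounds below also hold for equality conditions, and for questions chosen in the light of earlier answers.

In the rest of this section $N=\lceil m/\epsilon^2\rceil\le2m/\epsilon^2$ and $\Lambda=m/\epsilon^3$. Then $E\Delta\le C\epsilon$ and $N/\Lambda\le2\epsilon$.

PROOF OF THE LOWER BOUND IN (4). Let $t_\Lambda$ attain the infimum in (2). Given the sample, define $\hat t(x)=g(\theta_j,x)$ for the first $j$ such that $l_x(\theta_j)>\Lambda f_0(x)$. If there is no such $j$, put $\hat t(x)=t_\Lambda(x)$.

Draw the sample, then a uniform index $S$, and then $X$ from the model with parameter $\theta_S$. The pair $(\theta_S,X)$ has law $P_0$, and the other $N-1$ points are independent of it. By Markov's inequality, the probability that one of these satisfies $l_X(\theta_j)>\Lambda f_0(X)$ is at most $N/\Lambda$. If none does, the loss of $\hat t$ is zero when $\iota(\theta_S,X)>\log\Lambda$, and equals the loss of $t_\Lambda$ otherwise. Therefore
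$$E\,r(\hat\pi,\hat t)\le E_0\big[(g-t_\Lambda(X))^2\,1\{\iota\le\log\Lambda\}\big]+N/\Lambda\le r_\Lambda+2\epsilon .$$

Now let $t$ be any estimator. The loss lies in $[0,1]$, so using the prior (7) we have, for every sample,
$$\sup_{\pi\in\Gamma}\,[r(\pi,t)-r(\pi)]\ \ge\ r(\hat\pi,t)-r(\hat\pi,\hat t)-2\Delta .$$
Since $E\,r(\hat\pi,t)=r(\pi_0,t)\ge v$, taking expectations gives $R(\Gamma)\ge v-r_\Lambda-C\epsilon$. ∎

PROOF OF THEOREM 2. Let $S$ be a uniform index independent of $(\theta,X)$. Set $\theta_S=\theta$ and draw the other $N-1$ points independently from $\pi_0$. The resulting sample has law $\pi_0^N$ and is independent of $S$. Let $\pi$ be the prior (7).

Since $\sum_j(1/N-w_j)=\Delta$, at most $2N\Delta$ weights are smaller than $1/(2N)$. Thus $P(w_S<1/(2N))\le2E\Delta\le C\epsilon$.

Because $\beta\le\pi_0$, the terms of (7) other than $w_S\delta_\theta$ contribute at most $Uf_0(X)$ to $f_\pi(X)$, where
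$$U=1+\frac1N\sum_{j\ne S}\frac{l_X(\theta_j)}{f_0(X)},\qquad EU\le2 .$$
Suppose that $w_S\ge1/(2N)$ and $\iota(\theta,X)>\log\Lambda$. Then the term $w_S\delta_\theta$ contributes at least $\Lambda f_0(X)/(2N)\ge f_0(X)/(4\epsilon)$. It follows that $|F_X(\pi)-g(\theta,X)|\le4\epsilon U$, while $F_X(\pi)\in[a(X),b(X)]$. In all other cases the distance in (5) is at most 1. Taking expectations proves (5). ∎

**4. Conditions at random data points.** The upper bounds use the following consequence of standard inequalities for empirical processes.

LEMMA 2. *Let $\xi,\xi_1,\dots,\xi_J$ be independent and identically distributed. Let $u_1,\dots,u_L$ be measurable functions with $|u_s|\le B$ and $E|u_s(\xi)|\le2$, and let $\mathcal U$ be their convex hull. Let $\varphi(x,y)$ be measurable and 1-Lipschitz in $y\in\mathbb R$, with $\varphi(x,0)=0$. Then*
$$W=\sup_{u\in\mathcal U}\Big|E\varphi(\xi,u(\xi))-\frac1J\sum_{j=1}^J\varphi(\xi_j,u(\xi_j))\Big|$$
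*satisfies $EW\le C(\sqrt\kappa+\kappa)$, where $\kappa=B\log(2L)/J$.*

PROOF. Let $\sigma_j$ be independent random signs. Symmetrization costs a factor 2. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), removing the 1-Lipschitz functions $\varphi(\xi_j,\cdot)$, which vanish at 0, costs another factor 2. Hence
$$EW\le4E\sup_{u\in\mathcal U}\Big|\frac1J\sum_j\sigma_ju(\xi_j)\Big|=4E\max_{s\le L}\Big|\frac1J\sum_j\sigma_ju_s(\xi_j)\Big| .$$
The variables $\sigma_ju_s(\xi_j)$ are centred, are bounded by $B$, and have variance at most $2B$. The maximal form of Bernstein's inequality (Boucheron *et al.*, 2013, Corollary 2.6) bounds the last expectation by $2\sqrt\kappa+\kappa$. ∎

PROOF OF THE UPPER BOUND IN (4). Put $\Lambda=\epsilon^2m/h(\epsilon)$. If $m<8$ or $h(\epsilon)=\infty$, then $\Lambda\le C\epsilon$, and (3) gives $R_m\le v\le\Psi(\Lambda)+C\epsilon$.

Otherwise let $J=\lfloor(m-2)/6\rfloor\ge m/14$. Take an $\epsilon$-bracketing with $\log(2M)=h(\epsilon)$, and choose a point $\theta^s$ in each cell. For $k=0,1,2$ define
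$$\psi_k(\theta,x)=g(\theta,x)^k\min\big(l_x(\theta),\Lambda f_0(x)\big),\qquad A_k^\pi(x)=\int\psi_k(\theta,x)\,\pi(d\theta),$$
with $g^0=1$. Truncating the likelihood can only reduce the risk, so
$$r(\pi)\ \ge\ \int\min_{0\le y\le1}\big(A_2^\pi-2yA_1^\pi+y^2A_0^\pi\big)\,d\lambda .\tag{8}$$
For $\pi=\pi_0$ the right side of (8) is $r_\Lambda$. We construct a class on which the functions $A^\pi_k$ are nearly constant in $L^1(\lambda)$.

Let $g,l$ and $g',l'$ be the values at $(\theta,x)$ and $(\theta',x)$. Since $|g-g'|\,l\le|gl-g'l'|+|l-l'|$, we have
$$|\psi_k(\theta,x)-\psi_k(\theta',x)|\le|l-l'|+2|g-g'|\,l\le3|l-l'|+2|gl-g'l'| .$$
The integral of the right side is at most $5\|p_\theta-p_{\theta'}\|_1$. If $\theta$ and $\theta'$ lie in the same cell, their densities have a common minorant of mass $1-D(\theta)$. Consequently
$$\int\big|\psi_k(\theta,x)-\psi_k(\theta^{s(\theta)},x)\big|\,\lambda(dx)\le10\,D(\theta).\tag{9}$$

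On the set where $0<f_0<\infty$, put
$$u_{k,s}(x)=\frac{\psi_k(\theta^s,x)-\sum_{s'}\pi_0(\Theta_{s'})\,\psi_k(\theta^{s'},x)}{f_0(x)} .$$
These $3M$ functions are bounded by $\Lambda$, and their absolute values have mean at most 2 under $f_0$. Apply Lemma 2 to them, with $\xi$ drawn from $f_0$ and $\varphi(x,y)=|y|$. Here $\kappa\le C\epsilon^2$, so there are points $x_1,\dots,x_J$ for which $W\le C\epsilon$.

Define $\Gamma$ by
$$r(\pi,t_0)\le v,\qquad\int D\,d\pi\le\epsilon,\qquad\sum_s\pi(\Theta_s)\,u_{k,s}(x_j)=0\quad(k=0,1,2;\ j=1,\dots,J).$$
Counting each equality as two inequalities, these are $6J+2\le m$ conditions of type (1). All of them are satisfied by $\pi_0$.

Let $\pi\in\Gamma$. The function $\sum_s\pi(\Theta_s)u_{k,s}$ lies in $\mathcal U$ and vanishes at every $x_j$. Its absolute value therefore has mean at most $W$ under $f_0$. Integrating (9) with respect to both $\pi$ and $\pi_0$, we obtain
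$$\int|A_k^\pi-A_k^{\pi_0}|\,d\lambda\le10\epsilon+W+10\epsilon\le C\epsilon,\qquad k=0,1,2 .$$
By (8), $r(\pi)\ge r_\Lambda-C\epsilon$. Hence $r(\pi,t_0)-r(\pi)\le v-r_\Lambda+C\epsilon$, which completes the proof of Theorem 1. ∎

**5. Eliciting marginal probabilities.** The conditions of Section 4 are tailored to $\pi_0$ and call for exact answers. The threshold of the Corollary can also be reached with simpler questions: the expert is shown random outcomes $z_j$ of $Z$ and gives approximate upper bounds on their marginal probabilities, or densities in the continuous case. If $g$ is the probability of a future event, then $Y$ is the indicator of that event and these questions concern observables only.

Fix $0<\epsilon<1$, $\Lambda\ge1$, an $\epsilon$-bracketing with $h=\log(2M)$, and a probability density $q$ on the sample space of $Z$. Put
$$\tilde p_s=\min(\underline p_s,2\Lambda q),\qquad H_0(\theta)=1-\int\tilde p_{s(\theta)}(z)\,dz .$$
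Draw $z_1,\dots,z_J$ independently from $q$, with $J=\lceil\Lambda h/\epsilon^2\rceil$, and consider
$$\Gamma=\Big\{\pi:\ \int H_0\,d\pi\le\eta,\quad p_\pi(z_j)\le\alpha_j,\ j=1,\dots,J\Big\}.\tag{10}$$
The answers need only satisfy $\eta\ge\int H_0\,d\pi_0$ and $p_0(z_j)\le\alpha_j\le(1+\epsilon)p_0(z_j)$.

THEOREM 3. *There is a function $W\ge0$ of $z_1,\dots,z_J$, with $EW\le C\epsilon$, such that every $\pi$ in the class (10) satisfies*
$$E_\pi|F_X(\pi)-t_0(X)|\ \le\ \|p_\pi-p_0\|_1\ \le\ 2(\eta+\epsilon+W).\tag{11}$$
*Let $\zeta=P_0(\iota>\log(\epsilon\Lambda))$.*

*a) If $q=p_0$, then $\int H_0\,d\pi_0\le\zeta+3\epsilon$.*

*b) Given the bracketing, a random density $q$ with $E\int H_0\,d\pi_0\le3\zeta+11\epsilon$ can be constructed from the exact prior probabilities of at most $C\Lambda h/\epsilon^2$ adaptively chosen unions of cells, with no other knowledge of $\pi_0$.*

PROOF. We have $f_\pi(x)(F_x(\pi)-t_0(x))=(1-t_0(x))\,p_\pi(x,1)-t_0(x)\,p_\pi(x,0)$, and the right side vanishes almost everywhere for $\pi=\pi_0$. Subtracting and integrating gives the first inequality in (11).

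Let $\tilde p_\pi=\sum_s\pi(\Theta_s)\tilde p_s$. Then $\tilde p_\pi\le p_\pi$ everywhere, and $\int\tilde p_\pi\,dz\ge1-\eta$ for $\pi\in\Gamma$. Hence
$$\tfrac12\|p_\pi-p_0\|_1=\int(p_\pi-p_0)_+\,dz\ \le\ \eta+\epsilon+\int\big(\tilde p_\pi-(1+\epsilon)p_0\big)_+\,dz .$$
The last integrand vanishes where $q=0$. It also vanishes at every $z_j$, because $\tilde p_\pi(z_j)\le p_\pi(z_j)\le(1+\epsilon)p_0(z_j)$. Apply Lemma 2 with $\xi$ drawn from $q$, $u_s=\tilde p_s/q$, $B=2\Lambda$ and $\varphi(z,y)=(y-(1+\epsilon)p_0(z)/q(z))_+$. The last integral is then at most $W$, and $\kappa\le2\epsilon^2$. This proves (11).

Next, $p_\theta(Z)/p_0(Z)\le e^{\iota}/P_0(Y\mid X)$, where $P_0(Y\mid X)$ is the conditional probability of the value taken by $Y$. This denominator is less than $\epsilon$ with probability at most $2\epsilon$. Thus
$$P_0\big(p_\theta(Z)>\Lambda p_0(Z)\big)\le\zeta+2\epsilon .\tag{12}$$
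From $p_\theta-\tilde p_{s(\theta)}\le(p_\theta-\underline p_{s(\theta)})+(p_\theta-2\Lambda q)_+$ and (12) we get
$$\int H_0\,d\pi_0\le\zeta+3\epsilon+P_0\big(q(Z)<p_0(Z)/2\big)\le\zeta+3\epsilon+2\int(p_0-q)_+\,dz .\tag{13}$$
This proves a).

For b), an index with distribution $(\pi_0(\Theta_s))_s$ can be drawn by repeatedly halving the list of cells, at the cost of $\lceil\log_2M\rceil$ questions. Draw $K=\lceil\Lambda/\epsilon^2\rceil$ independent indices $s_1,\dots,s_K$. Let $q=K^{-1}\sum_kp_{\theta^{s_k}}$, where $\theta^s$ is a fixed point of $\Theta_s$. Then
$$q\ \ge\ \hat q=\frac1K\sum_k\min(\underline p_{s_k},\Lambda p_0).$$
The mean $\bar q$ of $\hat q$ satisfies $\bar q\le p_0$, and $\int\bar q\,dz\ge1-\zeta-3\epsilon$ by (12). The variance of $\hat q(z)$ is at most $\Lambda p_0(z)\bar q(z)/K\le\epsilon^2p_0(z)^2$. Therefore $E\int(p_0-q)_+\,dz\le\zeta+4\epsilon$, and b) follows from (13). ∎

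Under C1 and C2, take $\log\Lambda=(1+c/2)I$ and $\eta=\int H_0\,d\pi_0$. Then $\zeta\to0$, the total number of questions is eventually below $e^{(1+c)I}$, and the bound (11) has expectation at most $C\epsilon+o(1)$.

**6. Examples.**

EXAMPLE 1. Let $X\sim\mathcal N(\theta,\mathrm{Id})$ in $\mathbb R^d$, and let the coordinates of $\theta$ be independent $\mathcal N(0,\tau_k^2)$ under $\pi_0$. Let $g$ depend only on $\theta$. Normal linear regression with known variance, a design of full column rank and a normal prior takes this form after a change of coordinates. Put
$$I=\frac12\sum_k\log(1+\tau_k^2),\qquad V=\sum_k\frac{\tau_k^2}{1+\tau_k^2},\qquad T=\sum_k\tau_k^2 .$$
The information density is
$$\iota=I+\frac12\sum_k\Big(\frac{X_k^2}{1+\tau_k^2}-(X_k-\theta_k)^2\Big).\tag{14}$$
Under $P_0$, the $k$-th summand, with its factor $1/2$, is $\tau_k/\sqrt{1+\tau_k^2}$ times a product of two independent standard normal variables. So $\iota$ has mean $I$ and variance $V\le2I$. Hence C1 holds whenever $I\to\infty$, and $\iota$ is asymptotically normal whenever $V\to\infty$.

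To bound the entropy, cover the ball of radius $\sqrt{4T/\epsilon}$ by disjoint cubes of side $\epsilon/(4d)$. Subdivide each cube so that $g$ varies by at most $\epsilon/4$ on each piece. The infimum of the normal densities over a cube has mass at least $1-\epsilon/4$, and we multiply it by the infima of $g$ and $1-g$ over the piece. The rest of $\mathbb R^d$ has prior probability at most $\epsilon/4$ and forms one cell with minorant zero. This is an $\epsilon$-bracketing, and it gives
$$h(\epsilon)\le Cd\log\frac{2+d+T}{\epsilon}.$$
Therefore, if $I\to\infty$ and $\log d+\log\log(3+T)=o(I)$, the Corollary applies for every $g$. The threshold is $e^I=\prod_k(1+\tau_k^2)^{1/2}$, up to a factor $e^{o(I)}$.

Theorem 1 also describes the transition itself. Suppose that $g$ depends only on $\theta_1$, that $V\to\infty$, and that $\log d+\log\log(3+T)=o(\sqrt V)$. If $\log m=I+z\sqrt V+o(\sqrt V)$ for a fixed $z$, then
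$$R_m=v\,(1-\Phi(z))+o(1),\tag{15}$$
where $\Phi$ is the standard normal distribution function.

Indeed, for fixed $\epsilon$, both arguments $\Lambda$ in (4) satisfy $\log\Lambda=I+z\sqrt V+o(\sqrt V)$. Let $\iota'$ be (14) with the summand $k=1$ omitted. By asymptotic normality, $\min(1,\Lambda e^{-\iota})$ differs from the indicator of $\{\iota'\le I+z\sqrt V\}$ by $o(1)$ in $L^1(P_0)$. This event is determined by the coordinates $k\ge2$, which are independent of $(\theta_1,X_1)$. With its indicator as the weight, the infimum in (2) is attained at $t_0$ and equals $vP_0(\iota'\le I+z\sqrt V)$. Thus $r_\Lambda=v\Phi(z)+o(1)$, and (15) follows on letting $\epsilon\to0$.

The posterior range behaves differently. Let all $\tau_k$ equal a fixed $\tau>0$, let $d\to\infty$, and let $g$ be the indicator of a fixed event $\{\theta_1\in A\}$ with prior probability in $(0,1)$. In Theorem 2, give $(\theta_1,X_1)$ its law under $P_0$. Independently, draw $X_2,\dots,X_d$ from their marginal law and put $\theta_k=\tau X_k/\sqrt{1+\tau^2}$ for $k\ge2$. The marginals are $\pi_0$ and $f_0$, and by (14)
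$$\frac\iota d\ \to\ \gamma=\frac12\log(1+\tau^2)+\tau\sqrt{1+\tau^2}-\tau^2\qquad\text{in probability}.$$
The left side of (5) is still given by (6), and $t_0(X)$ has a fixed law on $(0,1)$. Hence, if $\limsup d^{-1}\log m<\gamma$, every enclosure satisfies $a(X)\to0$ and $b(X)\to1$ in probability. Note that $\gamma>I/d$.

For instance, take $\tau^2=2$, the value in Example 1 of Betrò and Guglielmi (1996). As $d\to\infty$, no $1.73^d$ conditions reduce the regret below $v-o(1)$, whereas $1.74^d$ suitable conditions make it vanish. The posterior range tends to $[0,1]$ under any $2.71^d$ conditions.

EXAMPLE 2. Let $d$ be fixed and let $X\sim\mathcal N(\theta,\mathrm{Id}/n)$ be the mean of $n$ observations. Let $\pi_0$ have a bounded continuous density $\rho$. Take $g$ to be the indicator of the credible ball $\{|\theta-x|\le c/\sqrt n\}$, with $c>0$ fixed. Then $t_0(X)\to P(\chi^2_d\le c^2)\in(0,1)$ in probability.

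Since $f_0(X)\to\rho(\theta)>0$ in probability, the sequence $\iota-\frac d2\log n$ is tight. By Theorem 2, if $m=o(n^{d/2})$, every enclosure tends to $[0,1]$ in probability, whichever conditions are elicited.

Conversely, suppose that $m/n^{d/2}\to\infty$. Partition $[-L,L]^d$ into equal cubes of side between $s/(2\sqrt n)$ and $s/\sqrt n$, and require each to have its probability under $\pi_0$. For fixed $L$ and $s$ this takes $O(n^{d/2})$ conditions.

Let $x$ be an interior point of $[-L,L]^d$ with $\rho(x)>0$. Uniformly over the class, the numerator and the denominator of $F_x(\pi)$ are bounded by replacing the integrands by their infima and suprema on each cube. The mass outside $[-L,L]^d$ contributes an exponentially small amount. After rescaling by $\sqrt n$ about $x$, these bounds are $\rho(x)+o(1)$ times lower and upper Riemann sums, of mesh at most $s$. The functions being summed are the standard normal density and its restriction to a ball.

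Consequently the upper limit of the width of the resulting enclosure at $x$ tends to zero with $s$. Letting $s\to0$ and $L\to\infty$ slowly enough, we obtain classes with at most $m$ conditions for which $b(X)-a(X)\to0$ in probability. In this model, then, $n^{d/2}$ is the exact order of the number of conditions needed to control the posterior range.

**7. Conclusions.** Under C1 and C2, the number of generalized moment conditions needed for a small minimax regret is $e^{(1+o(1))I}$, provided that the data leave the quantity of interest uncertain. No choice of functions $H_k$ does better on this scale, and the bounds on marginal probabilities in Theorem 3, with one further condition, attain it. The same lower bound holds for the posterior range. An informative experiment thus requires either very many assessments or a structural restriction on the prior. For mixture classes, the relevant information is that between the mixing variable and the data.

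Two questions remain open. We do not know whether the factor $h(\epsilon)$ in (4) can be reduced. Also, Example 1 shows that in high dimension the threshold for the posterior range is strictly above that for the regret, but we have only a lower bound for it.
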